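\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sq}{\mathsf q}
\newcommand{\one}{\mathbf 1}
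\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HS}[1]{\lVert #1\rVert_{\rm HS}}
\newcommand{\mom}[1]{[\![#1]\!]}

\title{Wave--Vlasov Limits of Weakly Coupled Hyperbolic $\Phi^3$\\
Gibbs Dynamics in Dimensions $d\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the weak-coupling limit of the quadratic wave equation on $\T^d$, $d\ge4$, with damping and space-time white noise, or with neither. The equation is Galerkin truncated to $0<|n|\le N$ and starts from its Gibbs measure restricted to a metastable well. For coupling $\lambda_N$, put $\kappa_N=\lambda_N^2\sum_{0<|n|\le N}|n|^{-4}$.

If $\kappa_N\to\kappa\in(0,\infty)$, then after mass renormalization the Fourier modes converge in law to those of a Gaussian wave field coupled to a linear Vlasov equation. The limit thus has Landau damping and a new noise. For $d=4$, trigonometric perturbations of size $\lambda_N^{-1}$ follow a quadratic wave equation with the same nonlocal damping, for as long as that equation has a finite-energy solution. If $\kappa_N\to\infty$ and $\kappa_N=(\log N)^{o(1)}$, the finite-dimensional limit on the time scale $\kappa_N$ is a nonlocal stochastic heat equation. At fixed coupling in $d=4$, for polylogarithmic mass counterterms and a class of wells and tamings, each mode is frozen for times $o(\log N)$ unless the field leaves the well.
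\end{abstract}

\medskip
\noindent\textbf{Keywords.} Stochastic wave equation; Gibbs measure; variance blowup; centered chaos; Landau damping; Vlasov equation; normal form.

\medskip
\noindent\textbf{MSC 2020.} 60H15, 35L71, 35Q83, 82C31.

\section{Introduction}

In three dimensions, the quadratic stochastic wave equation is solved by splitting its resonant products into centered chaoses and deterministic contractions, and proving that both converge \cite{GKO,OOT}. Zhao \cite{Zhao} isolates the centered half as an operator estimate in any dimension. For the wave propagator and white noise, its window of exponents is nonempty only if $d\le3$. For $d\ge4$ the second Picard iterate itself diverges \cite[Remark 1.7]{OO}, although $d=4$ is subcritical for the probabilistic scaling \cite{DNY}.

We identify what replaces the three-dimensional theory for the Gibbs dynamics of
\begin{equation}\label{eq:model}
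 \partial_t^2u+\gamma\partial_tu+(M-\Delta)u+\lambda\Pi(u^2)=\sqrt{2\gamma}\,\Pi\xi,
 \qquad u=\Pi u.
\end{equation}
Here $d\ge4$, $\gamma\ge0$, $\xi$ is space-time white noise, and $\Pi$ projects onto $\Lambda=\{n\in\mathbb Z^d:0<|n|\le N\}$. Removing the zero mode removes the Wick constant. The coupling $\lambda=\lambda_N>0$ and the mass term $M=M_N$ depend on $N$. The variance of the centered force and the size of the contraction are both measured by
\[
 \kappa_N:=\lambda^2\sum_{n\in\Lambda}|n|^{-4}\asymp
 \begin{cases}\lambda^2\log N,&d=4,\\ \lambda^2N^{d-4},&d\ge5.\end{cases}
\]
In the limit these two objects combine into a new kinetic unknown. The following table compares the two theories.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Dimension three & Replacement for $d\ge4$\\
\midrule
Gaussian reference field & log-concave measure on a well\\
linear covariance synthesis maps & derivative of a Lipschitz transport map\\
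convergent centered second chaos & Vlasov density $f(t,x,\theta)$\\
convergent deterministic contraction & source term in the Vlasov equation\\
paracontrolled fixed point & one normal form, estimated at equilibrium\\
\bottomrule
\end{tabular}
\end{center}

The torus $\T^d=(\mathbb R/2\pi\mathbb Z)^d$ and the sphere $S^{d-1}$ carry their uniform probability measures. We write $u_n$ for Fourier coefficients, $u_A$ for the projection to a symmetric set $A$ of modes, and $u_{\le S}$ when $A=\{|n|\le S\}$. We put $\ell=\log N$ and take $N$ large. Implicit constants depend on $d$, $\gamma$ and the fixed data of a statement, but not on $N$ or on frequency scales. The integral of $f$ against $\nu$ is $\nu(f)$.

The closest rigorous result is due to Li--Li--Liu--Oh--Tzvetkov \cite{LLLOT}, who build on Hairer's renormalization beyond variance blowup \cite{Hairer}. For rough Gaussian data on $\T^2$ they obtain a local wave equation driven by a noise with Bessel covariance, without friction. Oh and Tzvetkov ask about higher dimensions \cite[Remark 2.6]{OT}. We treat the Gibbs counterpart of that question for $d\ge4$, where the limit turns out to be nonlocal. Gaussian initial data are not covered here. A parabolic analogue of our stationary setting is \cite{CGT}.

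The mechanism is known in thermal field theory, through formal calculations. Nonlocal ultraviolet divergences of classical gauge dynamics appear in \cite{BMS}, the resulting slow overdamped motion in \cite{ASY,Arnold}, and a kinetic description of Landau damping for scalar fields in \cite{PS}. Our proof borrows the higher-order concentration scheme of \cite{AW} and the idea of measuring normal forms in $L^2$ of a Gibbs measure \cite{MBC}. From \cite{Zhao} we take the separation of centered and contracted terms and the view of correlations as a synthesis map; no theorem of that paper is used.

\subsection{Main theorem}

Fix $m\ge0$. For $\kappa>0$, consider the wave--Vlasov system
\begin{equation}\label{eq:WV}
\begin{aligned}
 \partial_t^2u+\gamma\partial_tu+(m^2-\Delta)u+\int_{S^{d-1}}f\dd\theta&=\sqrt{2\gamma}\,\xi,\\
 \partial_tf+\theta\cdot\nabla_xf+\gamma f&=\kappa\,\partial_tu+\sqrt{2\gamma\kappa}\,\eta,
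\end{aligned}
\end{equation}
without the zero spatial mode. Here $\eta$ is an independent white noise in $(t,x,\theta)$. Let $u^\kappa$ be the stationary solution with independent Gaussian data: $u$ has covariance $(m^2-\Delta)^{-1}$, and $\partial_tu$ and $\kappa^{-1/2}f$ are white noises. Put
\[
 a_k=m^2+|k|^2,\qquad b_k(t)=e^{-\gamma t}\int e^{-it\theta\cdot k}\dd\theta,\qquad
 \sD_k=\Big(\int_0^\infty b_k\dd t\Big)^{-1}\in(0,\infty).
\]
Eliminating $f$ gives the generalized Langevin equation
\begin{equation}\label{eq:GLE}
 \ddot u_k+\gamma\dot u_k+a_ku_k+\kappa\, b_k*\dot u_k=\sqrt{2\gamma}\,\xi_k+\zeta_k,
 \qquad \E\zeta_k(t)\overline{\zeta_k(s)}=\kappa b_k(|t-s|).
\end{equation}
The convolution is over $[0,t]$, and $\zeta$ is independent of $\xi$ and $(u,\dot u)(0)$. The memory term is Landau damping. It is present even if $\gamma=0$, when \eqref{eq:model} is Hamiltonian. For $d=4$,
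\[
 b_k(t)=e^{-\gamma t}\,\frac{2J_1(|k|t)}{|k|t},\qquad
 \sD_k=\frac{\gamma+\sqrt{\gamma^2+|k|^2}}2.
\]

\begin{theorem}[Main theorem, condensed form]\label{thm:main}
In \textup{(i)--(iii)}, let $M=m^2+2\kappa_N$ and use the Gibbs measure restricted to the well of Assumption~\ref{ass:weak}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If $\kappa_N\to\kappa\in(0,\infty)$, every finite family of Fourier modes of $u$ converges in law in $C([0,T])$ to that of $u^\kappa$.
\item If $\kappa_N\to\infty$ and $\kappa_N=\ell^{o(1)}$, the modes of $u(\kappa_Nt)$ converge in finite-dimensional distributions to the stationary solution of
\begin{equation}\label{eq:heat}
 \dot u_k=-\sD_ka_ku_k+\sqrt{2\sD_k}\,\xi_k.
\end{equation}
\item Let $d=4$ and $\kappa_N\to\kappa\in(0,\infty)$. Translate the data by $\lambda^{-1}(w^0,w^1)$, where $w^0,w^1$ are real mean-zero trigonometric polynomials. Then $\lambda u$ converges in probability, mode by mode, to the mean-zero solution of
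\begin{equation}\label{eq:nonlinear}
 \ddot w_k+\gamma\dot w_k+a_kw_k+(w^2)_k+\kappa\,\partial_t(b_k*w_k)=0\qquad(k\ne0)
\end{equation}
with data $(w^0,w^1)$, on each compact interval where $w$ exists in the energy class.
\item Let $d=4$, let $\lambda$ be fixed, and take a mass, a well and a taming potential as in Assumption~\ref{ass:strong}. Under the corresponding Gibbs dynamics, with exit time $\tau$,
\[
 \E\big[|u_k(t)-u_k(0)|^2;\,t<\tau\big]\lesssim_{k,\lambda}\frac{1+t}{\log N}\qquad(0\le t\le\kappa_N).
\]
\end{enumerate}
\end{theorem}

In (i)--(iii) the solution exists on the relevant interval with probability tending to one. In (iv), exit is negligible for confining tamings; without taming we give no lower bound on $\tau$. The precise statements are Theorems~\ref{thm:eq}, \ref{thm:nonlinear} and \ref{thm:freeze}.

\subsection{Organization of the proof}

The remainder of this section defines the wells, a log-concave reference measure, and the observables that become $f$. Section~\ref{sec:static} estimates polynomial forms under the reference measure. Its main result is a normal form for cubic forms from which one contraction has been subtracted. Section~\ref{sec:dynamic} converts this into an approximate Vlasov equation, and deduces all four assertions from it.

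\subsection{The truncated model and centered observables}

\subsubsection{Killed Gibbs dynamics}

Put $v=\partial_tu$ and $F_n=\lambda(u^2)_n$. The energy is
\[
 H=\frac12\int\big(v^2+|\nabla u|^2+Mu^2\big)+\frac\lambda3\int u^3.
\]
It is unbounded below, so the Gibbs measure must be restricted or tamed. Let $\cW$ be a bounded open set of positions and $\tau$ the exit time. We use two standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item If the initial law is at most $c\one_\cW e^{-H}\dd u\dd v$, so is the law at time $t$ on $\{t<\tau\}$.
\item If the initial law equals this measure, the path law on $\{t<\tau\}$ is invariant under $(u,v)(s)\mapsto(u,-v)(t-s)$.
\end{enumerate}
To see them, change the potential outside a compact subset of $\cW$ to a smooth confining one. The modified Gibbs dynamics is stationary and reversible up to the sign of $v$. Restrict to paths staying in the compact set, and exhaust $\cW$. The same argument applies to $H+\Theta(u)$ with $\Theta$ smooth on $\cW$.

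\subsubsection{The reference measure}

Write $u^\flat=u_{\le N^{1/6}}$, $u^\sharp=u-u^\flat$, and $\norm{u}_*=\norm{|\nabla|^{-1}u}_{L^{2d}}$. A pair $(R,K)$ is \emph{admissible} if
\[
 R\ge C_0(1+\sqrt{\kappa_N}),\qquad C_0(R^2+|M|^{1/2})\le K\le N^{1/7},
\]
where $C_0=C_0(d)$ is large. Set
\[
 \cV=\{\norm{\lambda u^\flat}_*<R,\ \norm{\lambda u^\sharp}_*<R\},\qquad
 \omega_n=\begin{cases}K,&|n|\le K,\\ (M+|n|^2)^{1/2},&|n|>K.\end{cases}
\]
The reference probability measure is
\[
 \dd\nu\propto\one_\cV(u)e^{-U}\dd u\dd v,\qquad
 U=\frac12\norm{\omega u}_2^2+\frac12\norm{v}_2^2+\frac\lambda3\int u^3.
\]
It is translation invariant, and $v$ is a white noise independent of $u$. We record that $\omega_n\asymp\max\{K,|n|\}$, that $|\omega_n-|n||\le K$, and that
\begin{gather}
 \lambda^2\sum_{n\in\Lambda}\omega_n^{-4}+\lambda^2\sum_{L\le N\text{ dyadic}}L^{d-4}\lesssim\kappa_N\le K,\label{eq:sum}\\
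 |H-U|\le K^2\norm{u_{\le K}}_2^2\le K^4R^2\lambda^{-2}\quad\text{on }\cV.\label{eq:HU}
\end{gather}

\subsubsection{Wave coordinates and Wigner observables}

For $\alpha=(n,\sigma)\in\Lambda\times\{\pm\}$ put
\[
 z_\alpha=z_n^\sigma=2^{-1/2}(\omega_nu_n+i\sigma v_n),\qquad\bar\alpha=(-n,-\sigma).
\]
Then $\overline{z_\alpha}=z_{\bar\alpha}$ and $\sum|z_\alpha|^2=\norm{\omega u}_2^2+\norm v_2^2$. Derivatives and Lipschitz constants refer to these coordinates unless stated otherwise. A \emph{form} is a homogeneous polynomial in $z$, and $\HS{\cdot}$ is the $\ell^2$ norm of its coefficients. The momentum of a monomial is the sum of its frequencies. Monomials of nonzero momentum have $\nu$-mean zero; in particular $\nu(z_\alpha)=0$.

On functions of the modes $|n|>K$, the generator of \eqref{eq:model} is $\cL=\cL_0+\cL_1+\cL_\gamma$. Here $\cL_0,\cL_1$ are derivations, and
\[
 \cL_0z_n^\sigma=-i\sigma\omega_nz_n^\sigma,\qquad
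 \cL_1z_n^\sigma=-\frac{i\sigma}{\sqrt2}F_n,\qquad
 \cL_\gamma=\gamma(\Delta_v-v\cdot\nabla_v).
\]

Let $k\in\Lambda$, and let $L_0$ satisfy $L_0^{1/3}\ge2\max\{K,|k|\}$. Let $\cH_k$ consist of the $n$ such that $n$ and $k-n$ lie in $\Lambda$ and have modulus at least $L_0$. For $\phi$ on $\cH_k$, define
\[
 \langle\phi\rangle=\lambda^2\sum_{n\in\cH_k}\frac{\phi(n)}{\omega_n^2\omega_{k-n}^2},\qquad
 Y_k^{\sigma\sigma'}(\phi)=\lambda\sum_{n\in\cH_k}\frac{\phi(n)}{\omega_n\omega_{k-n}}z_n^\sigma z_{k-n}^{\sigma'}+\langle\phi\rangle u_k.
\]
Functions on the sphere are evaluated at $\theta=(n-k/2)/|n-k/2|$. With this convention $Y_k:=Y_k^{+-}$ satisfies $\overline{Y_k(\phi)}=Y_{-k}(\bar\phi)$. It approximates $\int f_k\phi\dd\theta$. Since $Y_k^{-+}(1)=Y_k(1)$, we have the exact decomposition
\begin{equation}\label{eq:force}
 F_k=Y_k(1)+\tfrac12Y_k^{++}(1)+\tfrac12Y_k^{--}(1)-2\langle1\rangle u_k+F_k^<,
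 \qquad F_k^<=\lambda\sum_{n\notin\cH_k}u_nu_{k-n}.
\end{equation}

\section{Centered forms and the cubic normal form}\label{sec:static}

In this section $(R,K)$ is admissible, $L^q$ norms refer to $\nu$, and
\[
 \mom P:=\sup_{q\ge2}q^{-2}\norm P_{L^q}.
\]

\subsection{Concentration by covariance synthesis}

We use two classical results. First, if $V$ is convex with values in $(-\infty,\infty]$, a probability measure of density $e^{-V}$ with respect to the standard Gaussian is the image of that Gaussian under a $1$-Lipschitz map \cite{Caffarelli}. Second, for independent standard Gaussian vectors $g,g'$ and a locally Lipschitz vector-valued $f$,
\[
 \norm{f(g)-\E f(g)}_{L^q}\le\tfrac\pi2\norm{Df(g)g'}_{L^q}\qquad\text{\cite[Theorem 2.2]{Pisier}}.
\]

\begin{lemma}[Moment bounds]\label{lem:moment}
Let $q\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item A real $\eps$-Lipschitz function satisfies $\nu(f>\nu(f)+s)\le e^{-s^2/4\eps^2}$.
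\item A scalar or Hilbert-valued polynomial of degree at most four satisfies
\[
 \norm P_{L^q}\lesssim\sum_{j=0}^4q^{j/2}\HS{\nu(D^jP)}.
\]
\item A quadratic form with matrix $c$ satisfies $\norm{Q-\nu(Q)}_{L^q}\lesssim\sqrt q\HS c+q\norm c_{\rm op}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrate by parts, and use the Riesz transforms and $H^{1/2}\subset L^{2d/(d-1)}$. For $u\in\cV$ this gives
\[
 \Big|\lambda\int uh^2\Big|\lesssim\norm{\lambda u}_*\norm{\nabla h}_2\norm h_{H^{1/2}}\lesssim RK^{-1/2}\norm{\omega h}_2^2.
\]
For large $C_0$, the Hessian of $U$ is therefore at least $1/2$ over the convex set $\cV$. Hence $\nu$ is the image of a standard Gaussian under a $\sqrt2$-Lipschitz map $\mathsf T$, and Gaussian concentration gives (i).

Apply Pisier's inequality to $f\circ\mathsf T$. Given $g$, the vector $D\mathsf T(g)g'$ is Gaussian with covariance at most $2$. Thus, for Hilbert-valued $f$,
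\begin{equation}\label{eq:poincare}
 \norm{f-\nu(f)}_{L^q}\lesssim\sqrt q\,\big\|\HS{Df}\big\|_{L^q}.
\end{equation}
Iteration gives (ii). For (iii), $\HS{DQ}$ has mean $O(\HS c)$ and Lipschitz constant $O(\norm c_{\rm op})$. Combine (i) with \eqref{eq:poincare}.
\end{proof}

In particular, by \eqref{eq:sum}, $\norm{z_\alpha}_{L^q}\lesssim\sqrt q$ and $\norm{F_n}_{L^q}\lesssim q\sqrt K$ for $n\in\Lambda$. Also
\begin{equation}\label{eq:Ysize}
 \mom{Y_k^{\sigma\sigma'}(\phi)}+\mom{DY_k^{\sigma\sigma'}(\phi)}\lesssim K\norm\phi_\infty.
\end{equation}
If $P$ is a cubic form of momentum $k\ne0$ with no factor of frequency $k$, then $P$, $DP$ and $D^2P$ have mean zero. Consequently
\begin{equation}\label{eq:cubic}
 \mom P+\mom{DP}\lesssim\HS P.
\end{equation}

\subsection{Walls and low-order correlations}

\begin{lemma}[Walls and integration by parts]\label{lem:wall}
Let $A\subset\Lambda$ be symmetric, and put $\eps_A^2=\lambda^2\max_{n\in A}|n|^{d-5}$. For $s\ge C_0\sqrt{\kappa_N}/4$,
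\begin{equation}\label{eq:wall}
 \nu(\norm{\lambda u_A}_*>s)\le\exp(-cs^2/\eps_A^2)\le N^{-100d}.
\end{equation}
For $\alpha=(n,\sigma)$ and $f\in C^1$,
\begin{equation}\label{eq:IBP}
 \nu\Big(\Big(z_\alpha+\frac{F_n}{\sqrt2\,\omega_n}\Big)f\Big)
 =\nu(\partial_{\bar\alpha}f)+O(N^{-40d})\big(\norm f_{L^4}+\norm{\partial_{\bar\alpha}f}_{L^4}\big).
\end{equation}
\end{lemma}

\begin{proof}
For each $x$, Lemma~\ref{lem:moment} bounds $\lambda|\nabla|^{-1}u_A(x)$ in $L^{2d}(\nu)$ by $C\sqrt{\kappa_N}$. The same bound follows for the mean of $\norm{\lambda u_A}_*$. Its Lipschitz constant is $O(\eps_A)$, because $\norm h_*\lesssim\norm h_{H^{(d-3)/2}}$. Since $\eps_A^2\lesssim\kappa_N/\log N$, we obtain \eqref{eq:wall} for large $C_0$.

The factor multiplying $f$ in \eqref{eq:IBP} is $\partial_{\bar\alpha}U$, and it is bounded in $L^4$. Integrate by parts with a cutoff that equals one on $\frac12\cV$, vanishes on $\partial\cV$, and has Lipschitz constant $O(\eps_\Lambda/R)=O(1)$. All errors are supported outside $\frac12\cV$. H\"older's inequality and \eqref{eq:wall} bound them.
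\end{proof}

\begin{lemma}[Two- and three-point bounds]\label{lem:corr}
Put $s_n=\omega_n^2\nu(|u_n|^2)$, and let $Q$ be a quadratic form of nonzero momentum. Then
\[
 |s_n-1|\lesssim K\omega_n^{-2},\qquad
 |\nu(z_n^\sigma Q)|\lesssim\sqrt K\,\omega_n^{-1}\HS Q.
\]
\end{lemma}

\begin{proof}
Let $x_n=\omega_nu_n$. Sum \eqref{eq:IBP} over $\sigma$, and take $f=x_{-n}$ and $f=F_{-n}$. Since $u_0=0$, the function $F_{-n}$ does not depend on $x_{-n}$. Up to $O(N^{-30d})$, we obtain
\[
 s_n+\omega_n^{-1}\nu(F_nx_{-n})=1,\qquad
 \nu(x_nF_{-n})+\omega_n^{-1}\nu(|F_n|^2)=0.
\]
Thus $s_n-1=\omega_n^{-2}\nu(|F_n|^2)+O(N^{-30d})$. For the second bound take $f=Q$ in \eqref{eq:IBP}, note that $\nu(\partial_{\bar\alpha}Q)=0$, and apply Cauchy--Schwarz to $\nu(F_nQ)$.
\end{proof}

We have $\nu(z_n^\sigma u_{-n})=s_n/(\sqrt2\omega_n)$ and $\nu(z_n^\sigma z_{-n}^{\sigma'})=(s_n-\sigma\sigma')/2$. Lemmas~\ref{lem:moment} and \ref{lem:corr} therefore give a law of large numbers. If $|c_n|\le\lambda^2|n|^{-4}\one_{|n|\ge L_0}$, then
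\begin{equation}\label{eq:LLN}
 \Big[\!\!\Big[\sum_{n,\,j-n\in\Lambda}c_nz_n^\sigma z_{j-n}^{\sigma'}-\one_{j=0}\one_{\sigma'=-\sigma}\sum_{n\in\Lambda}c_n\Big]\!\!\Big]\lesssim K^2L_0^{-2}.
\end{equation}

\subsection{Removal of the centered cubic term}

Differentiating a Wigner observable produces a cubic form, which is not small. After one contraction is subtracted, however, it is almost a time derivative of a small quantity.

\begin{proposition}[Cubic normal form]\label{prop:NF}
Let $k\in\Lambda$, $L\le N$, and $\mu:=L^{1/3}\ge2\max\{K,|k|\}$. Let $|h_\alpha|\le1$ be supported where $L\le|n|<2L$ and $k-n\in\Lambda$. Define
\[
 B=\lambda L^{-2}\sum_{\alpha=(n,\sigma)}h_\alpha\Big(z_\alpha F_{k-n}-\frac{\sqrt2\,\lambda}{\omega_n}u_k\Big).
\]
Then $\mom B\lesssim K^2$. Moreover $B=\cL G+\cE$, where $G$ is a cubic form in the modes $|n|>\mu$, depending linearly on $h$, and
\[
 \mom G+\mom{DG}+\mom\cE\lesssim K^2L^{-1/3}.
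\]
\end{proposition}

\begin{proof}
\emph{Step 1: the contraction.} The terms of $B$ containing $u_k$ are
\[
 2\lambda^2L^{-2}u_k\sum_\alpha h_\alpha\Big(z_\alpha u_{-n}-\frac1{\sqrt2\,\omega_n}\Big).
\]
The sum has mean $O(KL^{d-3})$ by Lemma~\ref{lem:corr}, and its quadratic part has coefficient norm $O(L^{d/2-1})$. By \eqref{eq:sum}, these terms contribute $O(K^2/L)$ to $\mom\cE$. The rest of $B$ is
\[
 \sum_{n_1+n_2+n_3=k}c\,z_{\alpha_1}z_{\alpha_2}z_{\alpha_3},\qquad
 |c(\alpha_1,\alpha_2,\alpha_3)|\lesssim\frac{\lambda^2}{L^2\omega_2\omega_3},
\]
where $\omega_j=\omega_{n_j}$, $|n_1|\asymp L$, and no $n_j$ equals $k$. Since $\HS c\lesssim K$, \eqref{eq:cubic} gives $\mom B\lesssim K^2$.

\smallskip
\emph{Step 2: resonant triples.} Put $\Omega=\sum_j\sigma_j\omega_j$. Call a triple resonant if $|\Omega|\le\mu$ or $\min\{|n_2|,|n_3|\}\le\mu$. Fix $p=k-n_1$, and suppose by symmetry that $L'\asymp|n_2|\le|n_3|$.

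If $|\Omega|\le\mu$, then $|n_3|$ is within $5\mu$ of one of the numbers $||p|\pm|n_2||$. Squaring and using $n_3=p-n_2$ gives
\[
 1-|\cos\angle(p,n_2)|\lesssim\delta^2:=\mu/\min\{L,L'\}.
\]
If $\delta\le1$, this confines $n_2$ to a cylinder of length $O(L')$ and radius $O(\delta L')$, where $\delta L'\ge1$. There are then $O(L'^d\delta^2)$ choices. This count is trivially valid for $L'\lesssim\mu$ as well. Since $\omega_3\gtrsim\max\{L,L'\}$,
\[
 \lambda^2\sum_{n_2\text{ resonant}}\frac1{\omega_2^2\omega_3^2}
 \lesssim\lambda^2\sum_{L'}\frac{L'^{d-2}\mu}{\max\{L,L'\}^2\min\{L,L'\}}
 \lesssim\frac{K\mu}L.
\]
Summing over $n_1$, the resonant part of $c$ has norm $O(K\sqrt{\mu/L})=O(K/\mu)$. We put it in $\cE$.

On the other triples put $g=ic/\Omega$, and let $G=\sum g\,z_{\alpha_1}z_{\alpha_2}z_{\alpha_3}$. Then $\cL_0G$ is the nonresonant part, and $\HS g\lesssim K/\mu$. No two frequencies of a triple are opposite, so $\Delta_vG=0$. Hence \eqref{eq:cubic} bounds $G$, $DG$ and $\cL_\gamma G$ by $O(K/\mu)$. It remains to estimate the quartic form
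\[
 P=\cL_1G=-\frac i{\sqrt2}\sum_{j=1}^3\sum g\,\sigma_jF_{n_j}\prod_{j'\ne j}z_{\alpha_{j'}}.
\]
Call the two factors of $F_{n_j}$ new, and the other two old. We apply Lemma~\ref{lem:moment}(ii). Clearly $\nu(P)=0$, $\nu(D^3P)=0$ and $\HS{D^4P}\lesssim K^{3/2}/\mu$.

\smallskip
\emph{Step 3: the term $\nu(D^2P)$.} This is the Hessian of the quadratic form obtained by replacing two factors by the mean of their product, in all possible ways. Two new factors, or two old ones, have nonzero total momentum and contribute nothing.

Pair a new factor from $F_{n_j}$ with the old factor $z_{\alpha_{j'}}$, and let $l$ be the third index. Adding the term with $j$ and $j'$ exchanged gives
\begin{equation}\label{eq:pair}
 -i\lambda\sum g\,\Big(\frac{\sigma_js_{n_{j'}}}{\omega_{j'}}+\frac{\sigma_{j'}s_{n_j}}{\omega_j}\Big)z_{\alpha_l}u_{k-n_l}.
\end{equation}
The two summands must be kept together. By Lemma~\ref{lem:corr} and $K\le\mu$, the bracket equals
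\[
 \frac{\Omega-\sigma_l\omega_l}{\omega_j\omega_{j'}}+O(\omega_j^{-2}+\omega_{j'}^{-2}).
\]
Each of $\omega_1,\omega_2,\omega_3$ is at least $c\mu$ and at most a constant times the sum of the other two. So the bracket divided by $\Omega$ is $O(\omega_l/(\mu\omega_j\omega_{j'}))$. Also $\omega_{k-n_l}\asymp\omega_l$. The coefficient of $z_{\alpha_l}z^\pm_{k-n_l}$ in \eqref{eq:pair} is therefore at most a constant times
\[
 \frac\lambda\mu\sum_{n_j+n_{j'}=k-n_l}\frac{|c|}{\omega_j\omega_{j'}}\lesssim\frac{K\lambda}{\mu\,\omega_l^2}.
\]
For $l=1$ the last inequality follows from \eqref{eq:sum}. For $l=2$ use also $\sum_{|n_1|\asymp L}\omega_3^{-2}\lesssim L^d(L+\omega_2)^{-2}$, and $l=3$ is symmetric. Summing the squares gives $\HS{\nu(D^2P)}\lesssim K^{3/2}/\mu$.

\smallskip
\emph{Step 4: the term $\nu(DP)$.} Only the derivatives in $z_k^\pm$ can have nonzero mean, and they fall on a new factor. Thus
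\[
 \HS{\nu(DP)}\lesssim\lambda\sum_j\sum_{\alpha_1}\Big|\nu\Big(\sum_{\alpha_2,\alpha_3}g\,\sigma_ju_{n_j-k}\prod_{j'\ne j}z_{\alpha_{j'}}\Big)\Big|.
\]
Each inner sum is a sum of at most two products $z_\alpha Q$. Here $z_\alpha$ has frequency of size $L$, $Q$ has nonzero momentum, and
\[
 \HS Q\lesssim\lambda L^{-3}\sqrt K/\mu.
\]
For $j=1$, one factor $L^{-1}$ comes from writing $u_{n_1-k}$ in terms of $z$. For $j=2,3$, it comes from $\omega_j\omega_2\omega_3\gtrsim L\min\{\omega_2,\omega_3\}^2$. The three-point bound now gives
\[
 \HS{\nu(DP)}\lesssim\lambda L^d\cdot\sqrt KL^{-1}\cdot\lambda L^{-3}\sqrt K/\mu\lesssim K^2/\mu.
\]
Hence $\mom P\lesssim K^2/\mu$, as required.
\end{proof}

\section{Time lift, kinetic closure, and convergence}\label{sec:dynamic}

\subsection{The approximate Vlasov equation}

A solution with stopping time $\tau>0$ is \emph{$D$-dominated} if, for every $s$, its law at time $s$ on $\{s<\tau\}$ is at most $D\nu$. Put $\sq=4+\log D$. A sub-probability measure $\pi\le D\nu$ satisfies
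\begin{equation}\label{eq:transfer}
 \norm P_{L^4(\pi)}\le e\norm P_{L^\sq(\nu)}\le e\,\sq^2\mom P.
\end{equation}
Let $\Phi$ be a seminorm. Differentiating $\min\{1,(\Phi(u)/a-1)_+\}$ in time, and using the independence of $u$ and $v$ under $\nu$, gives
\begin{equation}\label{eq:exit}
 \Prob\Big(\sup_{s\le t\wedge\tau}\Phi(u(s))\ge2a\Big)\le D\,\nu(\Phi(u)>a)\Big(1+\frac ta\nu(\Phi(v))\Big).
\end{equation}
For $\Phi(u)=\norm{\lambda u_A}_*$ and $a\ge\sqrt{\kappa_N}$, the last factor is $O(1+tN)$.

\begin{proposition}[Kinetic closure]\label{prop:closure}
Consider a $D$-dominated solution of \eqref{eq:model}, possibly with additional forces on the modes $|n|\le L_0^{1/3}$. Let $\phi_s$ be a $C^1$ family of test functions with $|\phi_s|+|\dot\phi_s|\le1$. Write $\approx$ for equality up to an error whose $L^2$ norm on $\{t<\tau\}$ is $O\big((1+t)\sq^2K^2L_0^{-1/3}\big)$. For $\sigma=\pm$,
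\begin{gather}
 \int_0^tY_k^{\sigma\sigma}(\phi_s)\dd s\approx0,\label{eq:fast}\\
 Y_k^{\sigma,-\sigma}(\phi_s)\Big|_0^t\approx\int_0^t\Big[Y_k^{\sigma,-\sigma}\big(\dot\phi_s-(\gamma+i\sigma\theta\cdot k)\phi_s\big)+\langle\phi_s\rangle v_k\Big]\dd s+\sM_k^\sigma(\phi),\label{eq:slow}
\end{gather}
where $\sM_k^\sigma(\phi)$ is the martingale part of the left side.
\end{proposition}

\begin{proof}
Put $\Omega=\sigma\omega_n+\sigma'\omega_{k-n}$. We have
\[
 \cL_1(z_n^\sigma z_{k-n}^{\sigma'})=-\frac i{\sqrt2}\big(\sigma F_nz_{k-n}^{\sigma'}+\sigma'z_n^\sigma F_{k-n}\big).
\]
The contractions subtracted in Proposition~\ref{prop:NF} add up to $-i\lambda\Omega u_k/(\omega_n\omega_{k-n})$. There is no It\^o correction, since $k\ne0$. The drift of $Y_k^{\sigma\sigma'}(\phi_s)$ is therefore exactly
\begin{equation}\label{eq:drift}
 Y_k^{\sigma\sigma'}\big(\dot\phi-(\gamma+i\Omega)\phi\big)
 +\frac\gamma2\big(Y_k^{-\sigma,\sigma'}+Y_k^{\sigma,-\sigma'}\big)(\phi)+\langle\phi\rangle v_k+\sum_{L=2^jL_0}B_L,
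\end{equation}
where $B_L$ is a bounded multiple of a polynomial from that proposition. The terms $\gamma\langle\phi\rangle u_k$ cancel in this formula.

Write $B_L=\cL G_L+\cE_L$. By It\^o's formula, $\int_0^t\cL G_L\dd s$ is the sum of $G_L|_0^t$, of $-\int_0^t\partial_sG_L\dd s$, and of a martingale with bracket rate $O(\HS{DG_L}^2)$. The additional forces do not act on $G_L$. Proposition~\ref{prop:NF}, \eqref{eq:transfer} and summation in $L$ give $\int_0^t\sum_LB_L\dd s\approx0$.

If $\sigma'=\sigma$, then $|\Omega|\gtrsim L_0$. Apply \eqref{eq:drift} to $\phi/\Omega$. By \eqref{eq:Ysize}, every term in the integrated identity except $-i\int Y_k^{\sigma\sigma}(\phi)$ is $\approx0$. This proves \eqref{eq:fast}.

If $\sigma'=-\sigma$, then \eqref{eq:fast} removes the second term of \eqref{eq:drift}. Finally,
\[
 \omega_n-\omega_{k-n}=\frac{2k\cdot(n-k/2)}{\omega_n+\omega_{k-n}}=\theta\cdot k+O(L_0^{-1/3}),
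\]
and \eqref{eq:Ysize} gives \eqref{eq:slow}.
\end{proof}

Let $W_n$ be the Brownian motions with $\dot W_n=\xi_n$, so that $\dd\langle W_n,W_{n'}\rangle=\one_{n+n'=0}\dd s$. Then
\[
 \dd\sM_k^+(\phi)=i\sqrt\gamma\,\lambda\sum_{n\in\cH_k}\frac{\phi(n)}{\omega_n\omega_{k-n}}\big(z_{k-n}^-\dd W_n-z_n^+\dd W_{k-n}\big).
\]
For $\phi,\phi'$ on the sphere and bounded by one, \eqref{eq:LLN} gives, in the norm $\mom\cdot$,
\begin{equation}\label{eq:bracket}
 \frac{\mathrm d}{\mathrm ds}\big\langle\sM_k^+(\phi),\sM_{k'}^+(\phi')\big\rangle
 =2\gamma\one_{k+k'=0}\langle\phi\phi'\rangle+O(K^2L_0^{-2}).
\end{equation}

\subsection{Equilibrium fluctuations}

\begin{assumption}[Weak coupling]\label{ass:weak}
Let $d\ge4$, $\inf_N\kappa_N>0$, $\kappa_N=\ell^{o(1)}$ and $M=m^2+2\kappa_N$. Put
\[
 R=(1+\kappa_N)\log\ell,\qquad K=R^3,\qquad r=K^{2d},\qquad
 \cW=\cV\cap\{\norm{u_{\le K}}_2<r\}.
\]
Let $\rho$ be the probability measure proportional to $\one_\cW e^{-H}$.
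\end{assumption}

The pair $(R,K)$ is admissible, $K=\ell^{o(1)}$, and $\nu(\cW)\to1$. By the first inequality in \eqref{eq:HU}, $\rho\le D\nu$ with $\log D\lesssim K^2r^2$. In particular $D\le N$ and $\sq\le K^C$.

Take $L_0=\ell$. Call a quantity \emph{negligible} if its size, or its $L^2$ norm, is $O(\ell^{-c})$ for some $c>0$. This property survives multiplication by fixed powers of $K$. Uniformly in $|k|\le K$ and $\norm\phi_{\rm Lip}\le K^C$,
\begin{equation}\label{eq:Riemann}
 F_k^<\quad\text{and}\quad\langle\phi\rangle-\kappa_N\int\phi\dd\theta\quad\text{are negligible}.
\end{equation}
Indeed, $\lambda^2\sum_{0<|n|\le2L_0}|n|^{-4}\lesssim K\ell^{-1}\log\ell$ bounds both $\HS{F_k^<}^2$ and the omitted low modes. The remaining Riemann-sum error is $O(K^C\lambda^2\sum_\Lambda|n|^{-5})=O(K^C/\ell)$.

For $\psi=(\psi^u,\psi^v,\phi)$, put
\[
 X_k(\psi)=\psi^uu_k+\psi^vv_k+Y_k(\phi),\qquad
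 \norm\psi_k^2=a_k^{-1}|\psi^u|^2+|\psi^v|^2+\kappa_N\int|\phi|^2\dd\theta.
\]

\begin{lemma}[Static central limit theorem]\label{lem:CLT}
Under Assumption~\ref{ass:weak}, $\rho(\norm{u_{\le K}}_2^2)\lesssim K^d$. Let $k$ range over a fixed finite symmetric set. Let $\psi_k=\overline{\psi_{-k}}$, possibly depending on $N$, satisfy $\norm{\psi_k}_k\lesssim1$ and $\norm{\phi_k}_{\rm Lip}\le K^C$. For $X=\sum X_k(\psi_k)$ and $\Sigma=\sum\norm{\psi_k}_k^2$,
\[
 \rho(e^{iX})-e^{-\Sigma/2}\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Since $\rho\le N\nu$, the proof of \eqref{eq:IBP} applies to $\rho$, with $H$ in place of $U$. For a derivative in $u_{\le K}$, the test function must also vanish where $\norm{u_{\le K}}_2=r$. Below, $f$ and its first derivatives have $L^4(\rho)$ norms at most $K^C$, and $\simeq$ denotes equality up to a negligible error. Define the derivations
\[
 \sZ_k^{\sigma\sigma'}(\phi)=\lambda\sum_{n\in\cH_k}\frac{\phi(n)}{\omega_n\omega_{k-n}}z_{k-n}^{\sigma'}\partial_{(-n,-\sigma)}.
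\]
Apply \eqref{eq:IBP} to $z_{k-n}^{\sigma'}f$ and sum with these weights. The resulting cubic term has contraction $\langle\phi\rangle u_k$. Its remainder is $O(K^2\norm\phi_\infty/L_0)$ in $\mom\cdot$, by the first assertion of Proposition~\ref{prop:NF} and the extra factor $\omega_n^{-1}$. Hence
\begin{equation}\label{eq:steinY}
 \rho\big(Y_k^{\sigma\sigma'}(\phi)f\big)\simeq\rho\big(\sZ_k^{\sigma\sigma'}(\phi)f\big).
\end{equation}
Next, $\partial H/\partial u_{-k}=(a_k+2\kappa_N)u_k+F_k$. Combine this with \eqref{eq:force}, \eqref{eq:Riemann} and \eqref{eq:steinY}. For $|k|\le K$ and $f$ vanishing where $\norm{u_{\le K}}_2=r$, we get
\begin{equation}\label{eq:steinu}
 a_k\rho(u_kf)\simeq\rho(\sZ_kf),\qquad
 \sZ_k=\partial_{u_{-k}}-\big(\sZ_k^{+-}+\tfrac12\sZ_k^{++}+\tfrac12\sZ_k^{--}\big)(1).
\end{equation}
Write $y=\norm{u_{\le K}}_2$ and $\chi=1-(y/r)^{r^2}$. Take $f=u_{-k}\chi$ and sum over $|k|\le K$. Since $y\partial_y\chi=-r^2(1-\chi)$ and $a_k\ge1$,
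\[
 \rho(y^2)\le\rho\big(y^2\chi+r^2(1-\chi)\big)\lesssim K^d.
\]

By \eqref{eq:LLN}, $\sZ_k^{+-}(\phi)Y_{k'}(\phi')\simeq\one_{k+k'=0}\langle\phi\phi'\rangle$ and $\sZ_k^{\sigma\sigma}(\phi)Y_{k'}(\phi')\simeq0$. Also $\partial_{u_{-k}}Y_{k'}(\phi')=\one_{k+k'=0}\langle\phi'\rangle$. It follows that
\[
 \sZ_kX\simeq\psi^u_{-k},\qquad\partial_{v_{-k}}X=\psi^v_{-k},\qquad
 \sZ_k^{+-}(\phi_k)X\simeq\kappa_N\int|\phi_k|^2\dd\theta.
\]
Use $f=e^{itX}$ in \eqref{eq:steinY} and in Gaussian integration by parts for $v_k$. Use $f=e^{itX}(1-y^2/r^2)$ in \eqref{eq:steinu}; removing the last factor costs $O(K^d/r)+o(1)=o(1)$. Thus $\varphi(t)=\rho(e^{itX})$ satisfies $\varphi'=-t\Sigma\varphi+o(1)$, uniformly on $[0,1]$. Integrating proves the lemma.
\end{proof}

\begin{theorem}[Wave--Vlasov and overdamped limits]\label{thm:eq}
Under Assumption~\ref{ass:weak}, start \eqref{eq:model} from $\rho$ and stop it at the exit time $\tau$ from $\cW$. For every $T$, $\Prob(\tau\le T\kappa_N)\to0$. Moreover:
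\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If $\kappa_N\to\kappa<\infty$, each finite family $(u_k)$ converges in law in $C([0,T])$ to $(u_k^\kappa)$.
\item If $\kappa_N\to\infty$, the finite-dimensional distributions of $(u_k(\kappa_Nt))$ converge to those of the stationary solution of \eqref{eq:heat}.
\end{enumerate}
\end{theorem}

\begin{proof}
By (G1) the killed law is at most $\rho$, so the solution is $D$-dominated. Exit through $\partial\cV$ has vanishing probability by \eqref{eq:wall} and \eqref{eq:exit}. For the remaining boundary, apply \eqref{eq:exit} with $\rho$ in place of $D\nu$, with $\Phi(u)=\norm{u_{\le K}}_2$ and $a=r/2$. By Lemma~\ref{lem:CLT}, this probability is $O(K^d/r^2)$.

The dual generator of \eqref{eq:WV}, with parameter $\kappa_N$, is the bounded operator
\[
 \sA_k\psi=\Big(-a_k\psi^v,\ \ \psi^u-\gamma\psi^v+\kappa_N\int\phi\dd\theta,\ \ -\psi^v-(\gamma+i\theta\cdot k)\phi\Big).
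\]
Along its flow, $\norm\psi_k^2$ decreases at the rate
\[
 \Gamma(\psi)=2\gamma\Big(|\psi^v|^2+\kappa_N\int|\phi|^2\dd\theta\Big).
\]
This is also the bracket rate of the noise in \eqref{eq:WV}, which verifies that $u^{\kappa_N}$ is stationary. The third component of $e^{t\sA_k}(1,0,0)$ is $-\int_0^te^{-(\gamma+i\theta\cdot k)(t-s)}\psi^v(s)\dd s$. For $t\le T\kappa_N$, its Lipschitz norm and its time derivative are therefore at most $K^C$.

Let $\Xi=\sum_{j,k}c_{jk}u_k(t_j)$ be a finite sum, with fixed $c_{jk}=\overline{c_{j,-k}}$ and with $t_j\le T\kappa_N$. Put
\[
 \psi_k(s)=\sum_j\one_{s\le t_j}c_{jk}e^{(t_j-s)\sA_k}(1,0,0).
\]
Insert \eqref{eq:force} into the equation for $v_k$, and apply \eqref{eq:Riemann} and Proposition~\ref{prop:closure} to each summand. On $\{T\kappa_N<\tau\}$, up to a negligible error,
\[
 \Xi=\sum_kX_k(\psi_k(0))\Big|_{t=0}+\sM,\qquad
 \sM=\sum_k\Big(\sqrt{2\gamma}\int\psi_k^v\dd W_k+\sM_k^+(\phi_k)\Big).
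\]
By \eqref{eq:bracket}, the final bracket of $\sM$ is $\sum_k\int\Gamma(\psi_k(s))\dd s+o(1)$ in probability. The same representation is exact for $u^{\kappa_N}$, and shows that its variance is
\[
 \sum_k\norm{\psi_k(0)}_k^2+\sum_k\int\Gamma(\psi_k(s))\dd s.
\]
This quantity is bounded, by stationarity. Stop $\sM$ at $\tau$, or earlier if its bracket exceeds that bound by one. Then $e^{i\sM+\langle\sM\rangle/2}$ has conditional mean one given the initial data. Together with Lemma~\ref{lem:CLT}, this shows that $\E e^{i\Xi}$ differs by $o(1)$ from its value for $u^{\kappa_N}$.

In case (i), the covariances of $u^\kappa$ are continuous in $\kappa$. Tightness follows from $\E\int_0^{T\wedge\tau}|v_k|^2\dd s\le T$.

In case (ii), let $C(t)=\E u_k^\kappa(t)\overline{u_k^\kappa(0)}$. By \eqref{eq:GLE}, its Laplace transform is
\[
 \widehat C(p)=\frac1{a_k}\cdot\frac{p+\gamma+\kappa\widehat b_k(p)}{p\,(p+\gamma+\kappa\widehat b_k(p))+a_k}.
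\]
As $\kappa\to\infty$, $\kappa^{-1}\widehat C(p/\kappa)\to a_k^{-1}(p+\sD_ka_k)^{-1}$ for each $p>0$. These are the integrals of $p/(p^2+x^2)$ against the spectral measures of $C(\kappa t)$ and of $a_k^{-1}e^{-\sD_ka_k|t|}$. All these measures are symmetric and have mass $a_k^{-1}$. They therefore converge weakly, and the covariances converge to those of \eqref{eq:heat}.
\end{proof}

\subsection{The nonlinear limit in dimension four}

The field $\lambda u$ solves \eqref{eq:model} with unit coupling, at temperature $\lambda^2\asymp1/\log N$. Its thermal part vanishes in each fixed mode, but it still changes the limit equation. Since $H^1(\T^4)\subset L^4$ and $|b_k|\le1$, a contraction argument shows that \eqref{eq:nonlinear} is locally well posed in $H^1\times L^2$.

\begin{theorem}[Nonlinear waves with Landau damping]\label{thm:nonlinear}
Under Assumption~\ref{ass:weak}, let $d=4$ and $\kappa_N\to\kappa<\infty$. Let $w\in C([0,T];H^1)\cap C^1([0,T];L^2)$ be a mean-zero solution of \eqref{eq:nonlinear} whose data $(w^0,w^1)$ are real trigonometric polynomials. Start \eqref{eq:model} from $\rho$ translated by $\lambda^{-1}(w^0,w^1)$. Then the solution exists on $[0,T]$ with probability tending to one, and for each $k$,
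\[
 \sup_{t\le T}|\lambda u_k(t)-w_k(t)|\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: domination.} Choose an admissible pair $(R',K')$, independent of $N$, such that $\norm{w_{\le S}(t)}_*\le R'/4$ for all $S$ and $t\le T$. This is possible because $\norm\cdot_*\lesssim\norm\cdot_{H^1}$. Let $\nu'$ and $\cV'$ be the corresponding measure and well, and let $\tau$ be the exit time from $\cV'$.

The translation changes $H$ by $O(\lambda^{-2})$, plus $\lambda^{-1}$ times a bounded linear combination of finitely many $u_k,v_k,F_k$. Under $\rho$ these variables have size $K^C=o(\lambda^{-1})$. With probability tending to one, the change is thus $O(\lambda^{-2})$, and by \eqref{eq:wall} the translated position lies in $\cV'$. We condition on this event.

Since $\nu'(\cW)\to1$, \eqref{eq:HU} for $(R',K')$ shows that the normalizing constant of $\rho$ is at least $e^{-C\lambda^{-2}}$ times that of $\nu'$. By (G1) and \eqref{eq:HU} again, the killed law is at most $e^{C\lambda^{-2}}\nu'$ at all times. We use $\nu'$ as reference measure from now on, with $\sq\lesssim\lambda^{-2}\asymp\ell$. By \eqref{eq:transfer}, $\lambda u_k$ and $\lambda v_k$ are bounded in $L^2$ on survival.

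\smallskip
\emph{Step 2: the force.} Take $L_0=\ell^9$. The errors in Proposition~\ref{prop:closure} then tend to zero, and by \eqref{eq:bracket} its martingales are bounded in $L^2$. Apply \eqref{eq:slow} with $\phi_s=e^{-(\gamma+i\theta\cdot k)(t-s)}$. The translation does not affect the modes $|n|\ge L_0$, so initially $\lambda Y_k(\phi)=\langle\phi\rangle w_k^0+o(1)$. The Riemann-sum estimate in \eqref{eq:Riemann} remains valid. Therefore, in $L^2$ on $\{t<\tau\}$,
\begin{equation}\label{eq:memory}
 \lambda Y_k(1)(t)=\kappa\,\partial_t(b_k*\lambda u_k)(t)+o(1).
\end{equation}
For fixed $S\ge2|k|$, put $Q=F_k^<-\lambda((u_{\le S})^2)_k$. This form has mean zero, Hilbert--Schmidt norm $O(\lambda\sqrt{\log L_0})$ and operator norm $O(\lambda S^{-2})$. Lemma~\ref{lem:moment}(iii) gives
\begin{equation}\label{eq:middle}
 \norm{\lambda Q}_{L^\sq(\nu')}\lesssim\lambda^2\big(\sqrt{\sq\log L_0}+\sq S^{-2}\big)\lesssim o(1)+S^{-2}.
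\end{equation}
Moreover, $\norm{\lambda u_{\le S}}_{H^1}$ is $O(\lambda)$-Lipschitz and has $\nu'$-mean $o(1)$. By Lemma~\ref{lem:moment}(i), it exceeds $C_1$ at a given time $t<\tau$ with probability at most $\exp((C-cC_1^2)\lambda^{-2})$. This tends to zero for a large $C_1$ independent of $S$.

\smallskip
\emph{Step 3: identification.} The processes $\lambda u_k(\cdot\wedge\tau)$ are tight in $C([0,T])$. Let $(\bar w,\bar\tau)$ be a joint limit in law of all these processes and of $\tau\wedge T$. By Step 2, $\norm{\bar w(t)}_{H^1}\le C_1$ for $t<\bar\tau$.

Integrate the equation for $\lambda u_k$ twice in time, and use \eqref{eq:force}, \eqref{eq:fast}, \eqref{eq:memory} and \eqref{eq:middle}. Letting $N\to\infty$ and then $S\to\infty$ shows that $\bar w$ solves \eqref{eq:nonlinear} on $[0,\bar\tau)$, with data $(w^0,w^1)$. The difference $e=\bar w-w$ has zero data and satisfies
\[
 \ddot e_k+\gamma\dot e_k+a_ke_k+\kappa b_k*\dot e_k=-(e(\bar w+w))_k.
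\]
Since $|b_k|\le1$, the energy estimate for this linear equation is uniform in $k$. Summing it gives
\[
 \norm{e(t)}_{H^1}\lesssim\int_0^t\norm{e(\bar w+w)}_2\dd s\lesssim\int_0^t\norm e_{H^1}\dd s.
\]
Thus $e=0$, and $\sup_{t\le\tau\wedge T}|\lambda u_k-w_k|\to0$ in probability.

\smallskip
\emph{Step 4: no exit.} Let $A$ be either $\{S<|n|\le N^{1/6}\}$ or $\{N^{1/6}<|n|\le N\}$. Then $\eps_A^2\le\lambda^2/S$. By \eqref{eq:wall} and \eqref{eq:exit}, the probability that $\norm{\lambda u_A}_*$ reaches $R'/2$ by time $\tau\wedge T$ is
\[
 O\big(N\exp((C-cS)\lambda^{-2})\big).
\]
This tends to zero for a large fixed $S$. By Step 3, $\norm{\lambda u_{\le S}}_*<R'/2$ up to the same time, with probability tending to one. Hence $\Prob(\tau\le T)\to0$.
\end{proof}

\subsection{Fixed coupling and freezing}

The closure estimate does not use the equations for the low velocities. It therefore constrains the dynamics regardless of how the low modes are renormalized.

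\begin{assumption}[Polylogarithmic renormalization]\label{ass:strong}
Let $d=4$, and fix $p>1$ and $0<\eps<1$. Put $R=\ell^p$, and suppose that $1\le\kappa_N\le R$ and $|M|\le R$. Let $\cO$ be an open subset of $\{u^\flat:\norm{\lambda u^\flat}_*<R\}$, and let $\Theta\ge0$ be smooth on $\cO$. Assume that the set
\begin{equation}\label{eq:core}
 \big\{\norm{\lambda u^\flat}_*\le R/2,\ \ \norm{|\nabla|^{-1-\eps}u^\flat}_{L^\infty}\le\eps\big\}
\end{equation}
lies in $\cO$, and that $\Theta\le R$ on it. Put $\cW=\{u^\flat\in\cO,\ \norm{\lambda u^\sharp}_*<R\}$. Add the force $-\nabla\Theta(u^\flat)$ to \eqref{eq:model}, and start from $\rho\propto\one_\cW e^{-H-\Theta}$.
\end{assumption}

This includes every fixed $\lambda>0$, and the untamed equation $\Theta=0$.

\begin{theorem}[Freezing below the time scale $\kappa_N$]\label{thm:freeze}
Under Assumption~\ref{ass:strong}, let $\tau$ be the exit time from $\cW$. For each fixed $k$ and all large $N$,
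\[
 \E\big[|u_k(t)-u_k(0)|^2;\,t<\tau\big]\lesssim_k\frac{1+t}{\kappa_N},\qquad0\le t\le\kappa_N.
\]
If $\Theta\to\infty$ at $\partial\cO$, then also $\Prob(\tau\le\kappa_N)\to0$.
\end{theorem}

\begin{proof}
Take $K=R^3$ and $L_0=N^{1/2}$. By Sobolev embedding and Lemma~\ref{lem:moment}, the second norm in \eqref{eq:core} has $\nu$-mean $O((\sum|n|^{-2-\eps}\omega_n^{-2})^{1/2})=o(1)$. So \eqref{eq:core} has $\nu$-probability tending to one. By \eqref{eq:HU} and (G1), the solution is $D$-dominated with $\sq\le\ell^C$. All closure errors below are then $O(N^{-1/7})$.

Since $\rho(|v_k|^2)=1$, we may assume $t>2\kappa_N^{-1/2}$. Choose a smooth $\chi:[0,t]\to[0,1]$ that vanishes at both endpoints and equals one at distance at least $\kappa_N^{-1/2}$ from them. We may arrange that $\int|\dot\chi|=2$ and $\norm\chi_{C^2}\lesssim\kappa_N$. On survival, $u_k(t)-u_k(0)$ differs from $\int\chi v_k\dd s$ by $O(\kappa_N^{-1/2})$ in $L^2$.

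Let $\delta=1$ if $\gamma>0$, and $\delta=(1+t)^{-1}$ if $\gamma=0$. Put $\phi=\one_{|\theta\cdot k|\le\delta}$. Counting lattice points gives $\langle\phi\rangle\asymp_k\delta\kappa_N$, because $\delta L_0\gg1$. Define
\begin{align*}
 V&=\tfrac12\big(Y_k^{+-}+Y_k^{-+}-Y_k^{++}-Y_k^{--}\big)(\phi)
   =\lambda\sum_{n\in\cH_k}\frac{\phi(n)}{\omega_n\omega_{k-n}}v_nv_{k-n},\\
 J&=\tfrac12\big(Y_k^{+-}-Y_k^{-+}\big)(\phi\,\theta\cdot k).
\end{align*}
Average \eqref{eq:slow} over $\sigma$, with test function $\chi\phi$, and use \eqref{eq:fast}. We obtain
\begin{equation}\label{eq:balance}
 \langle\phi\rangle\int_0^t\chi v_k\dd s=\int_0^t\big[(\gamma\chi-\dot\chi)V+i\chi J\big]\dd s-\sM+O(N^{-1/7}),
\end{equation}
where $\sM$ is the average of the two martingales.

Under $\rho$, the velocity is a white noise independent of $u$, and $J$ is linear in $v$. Gaussian integration, \eqref{eq:LLN} and \eqref{eq:transfer} therefore give
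\[
 \rho(|V|^2+|\nabla_vV|^2)\lesssim\langle\phi\rangle,\qquad
 \rho(|J|^2+|\nabla_vJ|^2)\lesssim\delta^2\langle\phi\rangle,\qquad
 \E|\sM_{t\wedge\tau}|^2\lesssim\gamma t\langle\phi\rangle.
\]
If $\gamma=0$, the right side of \eqref{eq:balance} is $O(\langle\phi\rangle^{1/2})$ in $L^2$ on survival. Dividing by $\langle\phi\rangle$ proves the estimate.

If $\gamma>0$, we use the forward--backward martingale argument, as in \cite{GJ}. Apply It\^o's formula to $\chi f$ along the path and, by (G2), along its reversal. The Hamiltonian terms and the terms with $\dot\chi$ cancel in the sum. Hence
\[
 \E\Big[\Big|\int_0^t\chi\cL_\gamma f\dd s\Big|^2;\,t<\tau\Big]\lesssim\gamma t\,\rho(|\nabla_vf|^2).
\]
Since $\cL_\gamma V=-2\gamma V$ and $\cL_\gamma J=-\gamma J$, the right side of \eqref{eq:balance} is $O(\sqrt{(1+t)\kappa_N})$. This proves the estimate in this case too.

Finally, $\eps_A^2\le\lambda^2N^{-1/6}$ for the modes of $u^\sharp$. By \eqref{eq:wall} and \eqref{eq:exit}, the boundary $\norm{\lambda u^\sharp}_*=R$ is reached by time $\tau\wedge\kappa_N$ with probability at most $e^{-cN^{1/6}}$. The energy $H+\Theta$ is bounded below over $\cW$, and its drift is bounded above, so it stays bounded on finite time intervals. If $\Theta\to\infty$ at $\partial\cO$, that boundary cannot be reached.
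\end{proof}

\end{document}
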